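\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\GLMM}{\operatorname{GLMM}}
\newcommand{\tls}{\sigma_{\mathrm{TLS}}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}

\title{A short proof of consistency for hypergraph line clustering}
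\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy points on two intersecting lines can be clustered by applying a spectral method to the hypergraph of nearly collinear triples. Alaluusua, Avrachenkov, Vinay Kumar and Leskel\"a proved that this method reaches the information-theoretic threshold for almost exact recovery, and the threshold for exact recovery up to logarithmic factors. We give a short, elementary proof of their theorem. A deterministic inequality reduces the expected clustering error to the probability that the collinearity test fails on one triple, and this probability is bounded by computing the area of a triangle. We also give short proofs of their lower bound and of their guarantee for a data-driven threshold.
\end{abstract}

\tableofcontents

\section{Introduction}

Line clustering asks which of several unknown lines generated each point of a noisy sample. For two intersecting lines in the plane, a natural approach is to test every triple of points for collinearity, record the accepted triples in a hypergraph, and partition the hypergraph spectrally. Alaluusua, Avrachenkov, Vinay Kumar and Leskel\"a \cite{AAVL} showed that this approach tolerates nearly as much noise as any estimator can.

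Overlapping triples give dependent tests, which appears to complicate the analysis. In the regimes of interest, however, almost every test gives the right answer. The hypergraph is then a slightly corrupted union of two cliques, and the clustering error is controlled by the number of corrupted triples, wherever they lie. Linearity of expectation reduces the problem to a calculation with three points.

\subsection{Statistical model}

Let $\bv_1,\bv_2\in\R^2$ be unit vectors forming an angle $\alpha\in(0,\pi)$, let $\nu$ be a probability measure supported in a bounded interval $[-\ell/2,\ell/2]$, and let $\sigma>0$. The Gaussian line mixture model $\GLMM_N(\alpha,\nu,\sigma)$ of \cite{AAVL} is the joint law of the labels $\bZ=(Z_i)$ and the observations $\bX=(\bX_i)$ given by
\[
 \bX_i=V_i\bv_{Z_i}+\sigma\bY_i,\qquad i=1,\dots,N.
\]
Here $Z_i$ is uniform on $\{1,2\}$, $V_i$ has law $\nu$, $\bY_i$ is standard Gaussian in $\R^2$, and all these variables are independent. We call $V_i\bv_{Z_i}$ the \emph{latent point} of node $i$. As $N$ grows, $\alpha$ and $\nu$ stay fixed while $\sigma=\sigma_N$ may vary. In \cite{AAVL} the law $\nu$ is also symmetric, which we do not need.

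The two conditions of \cite{AAVL} on $\nu$ involve an exponent $\rho\in(0,1]$.

\begin{assumption}[Mass near the intersection]\label{ass:lower}
$\liminf_{u\downarrow0}u^{-\rho}\nu([-u,u])>0$.
\end{assumption}

\begin{assumption}[Upper regularity]\label{ass:upper}
There is a constant $A$ such that $\nu([x-u,x+u])\le Au^\rho$ for all $x\in\R$ and $u\ge0$.
\end{assumption}

We use the first only for the lower bound and the second only for the algorithms.

\subsection{Related work}

The model, both algorithms and Theorems~\ref{thm:lower}--\ref{thm:select} are due to \cite{AAVL}, which contains the only earlier proofs known to us. There, the proof of the main recovery result, Theorem~\ref{thm:main}, takes some fifteen pages. Its geometric part studies lines that meet three disks of random radii and estimates the resulting singular integrals by dyadic decomposition. Its spectral part compares the similarity matrix with its conditional mean, expands the eigenvalues of that mean, and invokes the Davis--Kahan theorem and the $K$-means lemma of Lei and Rinaldo \cite[Lemma~5.3]{LR}. We retain from \cite{AAVL} the use of the expected squared Frobenius norm, a chi-squared bound for the noise, and, for Theorem~\ref{thm:select}, the disjointness of the sampled triples and a benchmark threshold of order $\sqrt{\sigma}$.

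Our other ingredients also have precedents. Chen and Lerman \cite{CL}, following Ng, Jordan and Weiss \cite{NJW}, analyze a related algorithm by comparison with a ``perfect'' affinity tensor, which corresponds to our two cliques. Their affinities are built from simplex volumes, and hence from triangle areas in the case of lines. The first step of Lemma~\ref{lem:det} is the variational argument of Vu and Lei \cite[Lemma~4.2 and Corollary~4.1]{VL}, which rests on Fan's maximum principle \cite{Fan}. The second step compares the $K$-means solution with the true partition, as in \cite{LR}, but then rounds a single vector instead of matching cluster centers. Both steps are proved in full below.

Our lower bound is an argument of Assouad type \cite{Assouad}. Products of pairs of labels are a known device for handling label switching; see, for instance, \cite{CN}. The proof in \cite{AAVL} instead identifies the Bayes optimal estimator, a result that we neither use nor reprove.

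\subsection{Contributions}

\begin{enumerate}
\item We prove Theorem~\ref{thm:main}, for the same algorithm and the full range of parameters, from two short lemmas. Lemma~\ref{lem:triple} replaces the geometric analysis of \cite{AAVL} by the formula for the area of a triangle. Lemma~\ref{lem:det} is a deterministic error bound valid for perturbations of any size, so no concentration of the similarity matrix is required. The only external result used is Hoeffding's inequality for the community sizes.
\item We prove Theorems~\ref{thm:lower} and~\ref{thm:select} in a few paragraphs each. The latter no longer requires Assumption~\ref{ass:lower}.
\item As a by-product, we remove a factor $(\log N)^{1/\rho}$ from the condition for exact recovery (Proposition~\ref{prop:wide}).
\end{enumerate}

\paragraph{Notation.}
We write $[N]=\{1,\dots,N\}$ and $a\wedge b=\min\{a,b\}$, and $a_N\ll b_N$ means $a_N/b_N\to0$. Vectors carry the Euclidean norm $\|\cdot\|$. Matrices carry the trace inner product $\langle\cdot,\cdot\rangle$ and the associated Frobenius norm $\|\cdot\|_F$.

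Sections~\ref{sec:it} and~\ref{sec:alg} state the results, and Section~\ref{sec:proofs} proves the three theorems. The whole proof of Theorem~\ref{thm:main} is in Sections~\ref{sec:triple} and~\ref{sec:spectral}. Proposition~\ref{prop:wide} is proved in the appendix.

\section{Information-theoretic bounds}\label{sec:it}

An estimator $\hat\bZ\in\{1,2\}^N$ is a measurable function of $\bX$. We encode the true and estimated labels by the signs $s_i=(-1)^{Z_i}$ and $\hat s_i=(-1)^{\hat Z_i}$. The number of errors, up to an exchange of the two labels, is
\[
 \Ham^*(\hat\bZ,\bZ)=\min_{\kappa=\pm1}\#\{i:\hat s_i\ne\kappa s_i\}\le N/2.
\]
As in \cite{AAVL}, \emph{exact recovery} means $\E\Ham^*(\hat\bZ,\bZ)=o(1)$, and \emph{almost exact recovery} means $\E\Ham^*(\hat\bZ,\bZ)=o(N)$.

\begin{theorem}\label{thm:lower}
Consider $\GLMM_N(\alpha,\nu,\sigma_N)$ under Assumption~\ref{ass:lower}. For some $c=c(\nu)>0$, all $N\ge2$ and every estimator,
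\[
 \E\Ham^*(\hat\bZ,\bZ)\ge cN(\sigma_N\wedge1)^\rho.
\]
In particular, exact recovery requires $\sigma_N\ll N^{-1/\rho}$, and almost exact recovery requires $\sigma_N\ll1$.
\end{theorem}

\section{Algorithms}\label{sec:alg}

\subsection{Spectral method}

The total least squares (TLS) residual of a triple $\tau\subset[N]$ is
\[
 \tls(\tau)=\min_{L}\Bigl(\sum_{i\in\tau}\operatorname{dist}(\bX_i,L)^2\Bigr)^{1/2},
\]
where $L$ ranges over all affine lines in the plane.

\begin{algo}[Spectral method]\label{alg:spectral}
The inputs are $\bX$, a threshold $t>0$ and a tolerance $\varepsilon>0$.
\begin{enumerate}
\item Declare each triple $\tau$ with $\tls(\tau)\le t$ a hyperedge.
\item For $i\ne j$, let $W_{ij}$ be the number of hyperedges containing $i$ and $j$. Set $W_{ii}=0$.
\item Form $\bU\in\R^{N\times2}$ from orthonormal eigenvectors for the two largest eigenvalues of $\bW$.
\item Return the labels $\hat\bZ$ of any $(1+\varepsilon)$-approximate $2$-means clustering of the rows of $\bU$.
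\end{enumerate}
\end{algo}

Explicitly, the last step yields a matrix $\hat\bU$ whose $i$th row is the center assigned to cluster $\hat Z_i$, and
\begin{equation}\label{eq:kmeans}
 \|\bU-\hat\bU\|_F^2\le(1+\varepsilon)\|\bU-\bU'\|_F^2
\end{equation}
for every $\bU'\in\R^{N\times2}$ with at most two distinct rows.

\begin{theorem}\label{thm:main}
Consider $\GLMM_N(\alpha,\nu,\sigma_N)$ under Assumption~\ref{ass:upper}, and fix $\varepsilon>0$. Algorithm~\ref{alg:spectral} with threshold $t_N$ achieves
\begin{enumerate}
\item[(i)] exact recovery if $\sigma_N\sqrt{\log N}\ll t_N\ll(N\log N)^{-1/\rho}$;
\item[(ii)] almost exact recovery if $\sigma_N\ll t_N\ll1$.
\end{enumerate}
\end{theorem}

One additional moment calculation widens the window in (i).

\begin{proposition}\label{prop:wide}
In the setting of Theorem~\ref{thm:main}, exact recovery holds whenever $3\sigma_N\sqrt{\log N}\le t_N\ll N^{-1/\rho}$.
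\end{proposition}

The admissible noise level is thus within a factor $\sqrt{\log N}$ of the limit set by Theorem~\ref{thm:lower}, for every $\rho$.

\subsection{Spectral method with threshold selection}

A triple lies within one community with probability $1/4$. When $\sigma$ is unknown, this suggests taking the lower quartile of the residuals as the threshold.

\begin{algo}[Spectral method with threshold selection]\label{alg:select}
The inputs are $\bX$, an integer $M\ge1$ and a tolerance $\varepsilon>0$.
\begin{enumerate}
\item Draw $M$ independent, uniformly distributed triples $\tau_1,\dots,\tau_M\subset[N]$.
\item Let $r$ be a positive integer nearest to $M/4$, and let $t^*$ be the $r$th smallest of the residuals $\tls(\tau_m)$.
\item Run Algorithm~\ref{alg:spectral} with threshold $t^*$ on the nodes outside $\tau_1\cup\dots\cup\tau_M$. Label the other nodes arbitrarily.
\end{enumerate}
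\end{algo}

\begin{theorem}\label{thm:select}
Consider $\GLMM_N(\alpha,\nu,\sigma_N)$ under Assumption~\ref{ass:upper}, and fix $\varepsilon>0$. If $\sigma_N\ll1$ and $1\ll M_N\ll N^{1/2}$, then Algorithm~\ref{alg:select} with $M=M_N$ achieves almost exact recovery.
\end{theorem}

\section{Proofs}\label{sec:proofs}

We drop the subscript $N$ from $\sigma$, $t$ and $M$, and abbreviate $\Ham^*(\hat\bZ,\bZ)$ to $\Ham^*$.

\subsection{Information-theoretic analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\lfloor N/2\rfloor$ disjoint pairs of nodes. A pair $\{i,j\}$ with $\hat s_i\hat s_j\ne s_is_j$ contains an error for either choice of $\kappa$. Hence $\Ham^*$ is at least the number of such pairs.

Fix a pair $\{i,j\}$ and condition on $(Z_m,\bX_m)_{m\ne i}$, which is independent of $(Z_i,\bX_i)$. Then $\hat s_i\hat s_js_j$ is a guess of $s_i$ that depends on $\bX_i$ alone. Any such guess is wrong with probability at least $\frac12\int f_1\wedge f_2$, where $f_k$ is the density of $\bX_i$ given $Z_i=k$.

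If $\|\bx\|\le\sigma$ and $|u|\le\sigma$, then $\|\bx-u\bv_k\|\le2\sigma$. On the disk $\|\bx\|\le\sigma$, both densities are therefore at least $\nu([-\sigma,\sigma])\,e^{-2}/(2\pi\sigma^2)$. Integrating over this disk and summing over the pairs gives
\[
 \E\Ham^*\ge\frac{\lfloor N/2\rfloor}{4e^2}\,\nu([-\sigma,\sigma]).
\]
Finally, Assumption~\ref{ass:lower} and monotonicity in $\sigma$ provide a constant $c_0>0$ with $\nu([-\sigma,\sigma])\ge c_0(\sigma\wedge1)^\rho$ for all $\sigma>0$.
\end{proof}

\subsection{Bounds on hyperedge probabilities}\label{sec:triple}

A triple is \emph{pure} if its three labels agree, and \emph{mixed} otherwise. It is \emph{faulty} if it is a pure triple that is not a hyperedge, or a mixed triple that is one. Let $w(t)$ be the probability that a given triple is faulty at threshold $t$, the labels being random.

\begin{lemma}\label{lem:triple}
Under Assumption~\ref{ass:upper}, put $b=A^2(8\ell t/\sin\alpha)^\rho$. If $b\le1$, then
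\[
 w(t)\le b\log(e/b)+8e^{-t^2/(4\sigma^2)}.
\]
\end{lemma}

\begin{proof}
Call a triple $\tau$ \emph{noisy} if $\sigma^2\sum_{i\in\tau}\|\bY_i\|^2>t^2$. Call it \emph{thin} if it is mixed and its latent points span a triangle of area at most $4\ell t$.

Every faulty triple is noisy or thin. Indeed, suppose that $\tau$ is not noisy. If $\tau$ is pure, the line carrying its latent points shows that it is a hyperedge. If $\tau$ is a mixed hyperedge, its latent points lie within distance $2t$ of a common line and within distance $\ell$ of each other. They then fit in an $\ell\times4t$ rectangle, so $\tau$ is thin.

Since $\E e^{\|\bY_i\|^2/4}=2$, Markov's inequality shows that a triple is noisy with probability at most $8e^{-t^2/(4\sigma^2)}$.

To bound the probability of being thin, condition on the labels of a mixed triple, numbered so that $Z_1=Z_2\ne Z_3$. Its latent triangle has base $|V_1-V_2|$ and height $|V_3|\sin\alpha$. The triple is therefore thin exactly when
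\begin{equation}\label{eq:thin}
 \xi\eta\le b,\qquad\text{where}\quad \xi=A|V_1-V_2|^\rho,\quad \eta=A|V_3|^\rho.
\end{equation}
The variables $\xi$ and $\eta$ are independent. Assumption~\ref{ass:upper} gives $\P(\eta\le x)\le x$ and, after conditioning on $V_2$, also $\P(\xi\le x)\le x$. Thus both stochastically dominate the uniform law on $[0,1]$, and
\[
 \P(\xi\eta\le b)\le\E\Bigl[1\wedge\frac b\xi\Bigr]
 \le\int_0^1\Bigl(1\wedge\frac bx\Bigr)dx=b\log(e/b).\qedhere
\]
\end{proof}

\subsection{Analysis of the spectral algorithm}\label{sec:spectral}

\subsubsection{A deterministic error bound}

Let $N_1,N_2$ be the community sizes, and let $\bW^\circ$ be the similarity matrix of the hypergraph whose hyperedges are exactly the pure triples. Thus $W^\circ_{ij}=N_k-2$ if $i\ne j$ both belong to community $k$, and all other entries vanish.

\begin{lemma}\label{lem:det}
Suppose that $N\ge16$ and $N_1,N_2\ge N/4$. For any symmetric $N\times N$ matrix $\bW$, steps 3 and 4 of Algorithm~\ref{alg:spectral} produce labels with
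\[
 \Ham^*\le2^{17}(1+\varepsilon)\,N^{-3}\,\|\bW-\bW^\circ\|_F^2.
\]
\end{lemma}

\begin{proof}
Let $\bu_k$ be the indicator vector of community $k$, scaled to unit length. Consider the rank-two orthogonal projections $\bP=\bu_1\bu_1^\top+\bu_2\bu_2^\top$ and $\bQ=\bU\bU^\top$, and put $d=\|\bP-\bQ\|_F$. Then
\[
 d^2=4-2\langle\bP,\bQ\rangle=2\sum_{k=1}^2(1-\bu_k^\top\bQ\bu_k),
\]
and both summands are nonnegative.

\emph{Step 1: the eigenvectors.}
We have $\bW^\circ\bu_k=\mu_k\bu_k$ with $\mu_k=(N_k-1)(N_k-2)\ge N^2/64$. The other eigenvalues of $\bW^\circ$ are $2-N_1$ and $2-N_2$, which are negative. Hence $\langle\bW^\circ,\bQ\rangle\le\sum_k\mu_k\bu_k^\top\bQ\bu_k$, and
\[
 \langle\bW^\circ,\bP-\bQ\rangle\ge\sum_{k=1}^2\mu_k(1-\bu_k^\top\bQ\bu_k)\ge\frac{N^2d^2}{128}.
\]
Computed in an eigenbasis of $\bW$, the number $\langle\bW,\bP\rangle$ is a combination of the eigenvalues of $\bW$ with weights in $[0,1]$ that sum to $2$. It is thus at most the sum of the two largest eigenvalues, which equals $\langle\bW,\bQ\rangle$. So $\langle\bW^\circ-\bW,\bP-\bQ\rangle\ge N^2d^2/128$, and Cauchy--Schwarz gives
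\begin{equation}\label{eq:d}
 d\le128\,N^{-2}\|\bW-\bW^\circ\|_F.
\end{equation}

\emph{Step 2: the labels.}
The matrix $\bP\bU$ has at most two distinct rows, and $\|\bU-\bP\bU\|_F=\|(\bQ-\bP)\bU\|_F\le d$. By \eqref{eq:kmeans}, $\|\bU-\hat\bU\|_F\le\sqrt{1+\varepsilon}\,d$. The true sign vector $\bs$ satisfies $\bP\bs=\bs$ and $\|\bs\|^2=N$. For $\by=\hat\bU\bU^\top\bs$, we therefore have
\[
 \|\bs-\by\|^2=\bigl\|(\bP-\bQ)\bs+(\bU-\hat\bU)\bU^\top\bs\bigr\|^2\le4(1+\varepsilon)Nd^2.
\]
The vector $\by$ is constant on each estimated cluster. Its vector of signs, with $0$ counted as positive, is thus $\hat\bs$, $-\hat\bs$ or constant. In all three cases it differs from $\bs$ in at least $\Ham^*\wedge(N/4)\ge\frac12\Ham^*$ coordinates. Each such coordinate contributes at least $1$ to $\|\bs-\by\|^2$. Hence $\Ham^*\le8(1+\varepsilon)Nd^2$, and \eqref{eq:d} completes the proof.
\end{proof}

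\subsubsection{Proof of Theorem~\ref{thm:main}}

For $i\ne j$, let $D_{ij}$ be the number of faulty triples containing $i$ and $j$. Then $|W_{ij}-W^\circ_{ij}|\le D_{ij}\le N$ and $\E D_{ij}\le Nw(t)$, so
\[
 \E\|\bW-\bW^\circ\|_F^2\le N\sum_{i\ne j}\E D_{ij}\le N^4w(t).
\]
Hoeffding's inequality \cite{Hoeffding} states that $\P(|N_1-N/2|\ge x)\le2e^{-2x^2/N}$ for $x>0$. The event $N_1\wedge N_2<N/4$ thus contributes at most $Ne^{-N/8}$ to $\E\Ham^*$. Applying Lemma~\ref{lem:det} outside this event, we obtain for all $N\ge16$ and $t>0$
\begin{equation}\label{eq:risk}
 \E\Ham^*\le2^{17}(1+\varepsilon)\,Nw(t)+Ne^{-N/8}.
\end{equation}

It remains to insert Lemma~\ref{lem:triple}. In case (ii), $b\to0$ and $t/\sigma\to\infty$, so $w(t)\to0$. In case (i), $b=a/(N\log N)$ with $a\to0$, and $t^2/\sigma^2\gg\log N$, so
\[
 Nw(t)\le\frac{a\log(eN\log N)+a\log(1/a)}{\log N}+8Ne^{-t^2/(4\sigma^2)}\longrightarrow0.
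\]
Both claims now follow from \eqref{eq:risk}.\qed

\subsection{Data-driven threshold selection}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Let $S=\tls(\{1,2,3\})$ and $G(t)=\P(S\le t)$. By definition, $w(t)$ is the probability of the symmetric difference between $\{S\le t\}$ and the event $\{Z_1=Z_2=Z_3\}$, which has probability $1/4$. In particular, $|G(t)-\frac14|\le w(t)$. The events $\{S\le t\}$ are nested, so with $t_0=\sqrt\sigma$ we have, for every $t>0$,
\begin{equation}\label{eq:quantile}
 w(t)\le w(t_0)+|G(t)-G(t_0)|\le2w(t_0)+|G(t)-\tfrac14|.
\end{equation}
Here $w(t_0)\to0$ by Lemma~\ref{lem:triple}.

The function $G$ is continuous, because $(\bX_1,\bX_2,\bX_3)$ has a density on $\R^6$ and every level set of the residual is Lebesgue null. Indeed, the zero level consists of the collinear triples, and by homogeneity each positive level meets every ray from the origin of $\R^6$ at most once.

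Two sampled triples overlap with probability at most $9/N$, so all $M$ are disjoint with probability $1-o(1)$. Condition on any disjoint choice. The variables $G(\tls(\tau_m))$ are then independent and uniform on $[0,1]$, and $G(t^*)$ is the $r$th smallest of them. This order statistic has the $\operatorname{Beta}(r,M+1-r)$ law, with mean $r/(M+1)\to\frac14$ and variance at most $1/M\to0$. Hence \eqref{eq:quantile} gives $\E w(t^*)\to0$.

The remaining $n=N-3M$ nodes form a sample from $\GLMM_n(\alpha,\nu,\sigma)$ that is independent of $t^*$. Applying \eqref{eq:risk} to them, conditionally on $t^*$, yields
\[
 \E\Ham^*\le3M+2^{17}(1+\varepsilon)\,n\,\E w(t^*)+ne^{-n/8}=o(N).
\]
This bound is the same for every disjoint choice, and the overlapping choices contribute a further $o(N)$.
\end{proof}

\appendix
\section{Proof of Proposition~\ref{prop:wide}}

By Lemma~\ref{lem:det} and the bound on the community sizes, it suffices to show that $\E\|\bW-\bW^\circ\|_F^2=o(N^3)$. By exchangeability, this follows from $\E D_{12}^2=o(N)$. We have $D_{12}\le B+T$, where $B$ and $T$ count the noisy and the thin triples containing nodes $1$ and $2$. Since $t\ge3\sigma\sqrt{\log N}$,
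\[
 \E B^2\le N\,\E B\le8N^2e^{-t^2/(4\sigma^2)}\le8N^{-1/4}.
\]

Given $\bZ$, $V_1$ and $V_2$, the triples $\{1,2,k\}$, $k\ge3$, are thin independently of each other. Let $\pi_k$ denote the conditional probabilities, so that $\pi_k=0$ for a pure triple. For a mixed triple, exactly one of the two factors in the criterion \eqref{eq:thin} involves $V_k$, and it has the form $A|V_k-x|^\rho$ with $x\in\{0,V_1,V_2\}$. Call the other factor $\zeta$. Assumption~\ref{ass:upper} gives $\pi_k\le1\wedge(b/\zeta)$, and given $\bZ$ the variable $\zeta$ stochastically dominates the uniform law. Therefore
\[
 \E\pi_k^2\le\int_0^1\Bigl(1\wedge\frac bx\Bigr)^2dx\le2b.
\]
Conditional independence and Cauchy--Schwarz now give
\[
 \E T^2\le\E\sum_k\pi_k+\E\Bigl(\sum_k\pi_k\Bigr)^2\le N\sqrt{2b}+2N^2b.
\]
This is $o(N)$, because $t\ll N^{-1/\rho}$ means $Nb\to0$. Hence $\E D_{12}^2\le2\E B^2+2\E T^2=o(N)$.\qed

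\end{document}
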